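\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\B{\mathbb{B}}
\def\K{\mathcal{K}}
\def\Sol{\mathrm{Sol}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A short proof of the solution existence and the weak sharp minima at infinity in nonconvex vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns a theorem of Nghi, Kien and Tuyen on vector optimization problems with lower semicontinuous objectives and a closed unbounded constraint set. Under a condition on asymptotic cones and functions, the theorem gives coercivity, a nonempty compact set of weak Pareto solutions, and weak sharp minima at infinity. We prove it in full from the definitions and the Weierstrass theorem, with one subsequence argument and one chain of inequalities. The same proof yields stability under linear perturbations with uniform constants, and it covers the robustly quasiconvex case.
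\end{abstract}

\noindent{\bf Mathematics Subject Classification} 90C29 $\cdot$ 90C26 $\cdot$ 90C31

\section{Introduction}

In vector optimization several criteria are minimized at once, and a feasible point is a weak Pareto solution when no other feasible point is strictly better in every criterion. If the constraint set is unbounded, such solutions may fail to exist, and points far from them may have nearly optimal values. We study a condition that excludes both phenomena for the problem
\begin{equation}\label{VP}
\mathrm{Min}_{\R^m_+}\,\{f(x):=(f_1(x),\ldots,f_m(x))\;:\;x\in X\}.\tag{VP}
\end{equation}
Our standing assumptions are that $X\subset\R^n$ is closed and unbounded and that $f_i\colon\R^n\to\R$ is lower semicontinuous (lsc) for each $i\in I:=\{1,\ldots,m\}$.
\medskip

For one objective, Kim, Nguyen and Pham \cite{KNP} derived weak sharp minima at infinity from a condition on subdifferentials at infinity. Lara, Tuyen and Nghi \cite{LTN} obtained this property by asymptotic analysis, starting from an existence theorem of Rele and Nedi\'c \cite{RN}. Nghi, Kien and Tuyen \cite[Theorem 3.1]{NKT} extended the result to \eqref{VP}, and theirs is the theorem that we reprove. More recently, Jiao, Lee and Pham \cite{JLP} established existence criteria and H\"older-type global weak sharp minima for polynomial objectives under a nondegeneracy condition at infinity. Their methods require semialgebraic data.
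\medskip

The delicate part of the theorem is a lower bound for the distance from $f(x)$ to the set of weak Pareto values. Since $f$ is only lsc, this set can be unbounded even though the solution set is compact (Example \ref{ex}). An early version of \cite{NKT} assumed continuity of $f$ at this point. The revised version removes that assumption through three estimates organized around the merit function
$$\psi(x):=\sup_{y\in X}\min_{i\in I}\,(f_i(x)-f_i(y)),$$
for which see also \cite{LNY,TFY}. Its proof of the theorem quotes five results: scalar existence from \cite{RN}, scalar coercivity from \cite{LTN}, a sum rule and a growth criterion from \cite{AT}, and a lemma on $\psi$.
\medskip

Our proof needs neither $\psi$ nor these five results. The contributions are as follows.
\medskip

$\bullet$ We deduce all parts of \cite[Theorem 3.1]{NKT} from one growth inequality. Fix a feasible point $x_0$. Every weak Pareto solution $z$ has an index $i$ with $f_i(z)\le f_i(x_0)$. In \cite{NKT} this index serves to show that the solution set is bounded. Our observation is that the same coordinate also separates $f(z)$ from $f(x)$ for every distant feasible point $x$, so the other coordinates of $f(z)$ never have to be estimated.
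\medskip

$\bullet$ We show that the growth inequality survives small linear perturbations. This gives the stability theorem \cite[Theorem 4.1]{NKT}, with constants independent of the perturbation.
\medskip

$\bullet$ For robustly quasiconvex objectives, we show that the $q$-asymptotic condition of \cite[Proposition 5.1]{NKT} is equivalent to the usual one. That proposition is therefore a special case of the general results.
\medskip

Section \ref{s2} fixes the notation. Section \ref{s3} contains the complete proof of the main theorem. Sections \ref{s4} and \ref{s5} treat linear perturbations and the quasiconvex case, and Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}

The spaces $\R^n$ and $\R^m$ carry the Euclidean inner product and norm. We write $\B_R:=\{x\in\R^n:\|x\|<R\}$ and $\dist(x,A):=\inf_{a\in A}\|x-a\|$, and $e_j$ is the $j$th coordinate vector.

\begin{definition}[see \cite{AT}]
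The \emph{asymptotic cone} of $X$ and the \emph{asymptotic function} of $\varphi\colon\R^n\to\R$ are
\begin{align*}
X^\infty&:=\{d\in\R^n\;:\;x_k/t_k\to d\ \text{ for some } x_k\in X,\ t_k\to+\infty\},\\
\varphi^\infty(d)&:=\inf\Big\{\liminf_{k\to\infty}\frac{\varphi(t_kd_k)}{t_k}\;:\;t_k\to+\infty,\ d_k\to d\Big\}.
\end{align*}
We put $\K(\varphi):=\{d\in\R^n:\varphi^\infty(d)\le0\}$.
\end{definition}

A function $\varphi\colon\R^n\to\R$ is \emph{coercive on} $X$ if $\varphi(x)\to+\infty$ as $\|x\|\to\infty$ with $x\in X$. We use the Weierstrass theorem in its usual form \cite[Theorem 1.9]{RW}: if $\varphi$ is lsc and coercive on the nonempty closed set $X$, then $\mathrm{argmin}_X\varphi$ is nonempty and compact.

\begin{definition}[see \cite{AT}]
A set-valued mapping $F$ between Euclidean spaces is \emph{closed} at $u$ if $u^k\to u$, $z_k\in F(u^k)$ and $z_k\to z$ imply $z\in F(u)$. It is \emph{upper semicontinuous} (usc) at $u$ if every open set containing $F(u)$ also contains $F(u')$ for all $u'$ near $u$.
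\end{definition}

\section{The existence of solutions and the weak sharp minima at infinity}\label{s3}

Let $\Lambda:=\{\lambda\in\R^m_+:\sum_{i\in I}\lambda_i=1\}$. With $\lambda\in\Lambda$ we associate the lsc function $\varphi_\lambda:=\sum_{i\in I}\lambda_if_i$ and the set $S(\lambda):=\mathrm{argmin}_X\varphi_\lambda$.

\begin{definition}
A point $z\in X$ is a \emph{weak Pareto solution} of \eqref{VP} if no $y\in X$ satisfies $f_i(y)<f_i(z)$ for all $i\in I$. Thus the set of weak Pareto solutions is
\begin{equation}\label{W}
W:=\Sol^w\eqref{VP}=\bigcap_{y\in X}\,\bigcup_{i\in I}\,\{z\in X\;:\;f_i(z)\le f_i(y)\}.
\end{equation}
\end{definition}

Two standard facts can be read off from this formula.

\begin{proposition}\label{prop}
The set $W$ is closed and contains $S(\lambda)$ for every $\lambda\in\Lambda$.
\end{proposition}

\begin{proof}
Each union in \eqref{W} is a finite union of closed sets, so $W$ is closed. If $z\in S(\lambda)$ and $y\in X$, then $\sum_{i\in I}\lambda_i(f_i(z)-f_i(y))\le0$, so $f_i(z)\le f_i(y)$ for some $i$.
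\end{proof}

\begin{theorem}[{Nghi, Kien and Tuyen \cite[Theorem 3.1]{NKT}}]\label{main}
If
\begin{equation}\label{CQ}
X^\infty\cap\Big(\bigcup_{i\in I}\K(f_i)\Big)=\{0\},
\end{equation}
then \eqref{VP} has the following properties.
\begin{enumerate}[\rm(a)]
\item Every set $\mathrm{argmin}_Xf_i$, $i\in I$, is nonempty and compact, and $f(X)\subset a+\R^m_+$ for some $a\in\R^m$.
\item Every set $S(\lambda)$, $\lambda\in\Lambda$, is nonempty and compact, and $W\neq\emptyset$.
\item Every function $\varphi_\lambda$, $\lambda\in\Lambda$, is coercive on $X$.
\item The set $W$ is compact.
\item {\rm(Weak sharp minima at infinity.)} For some $c>0$ and $R>0$,
$$\dist(f(x),f(W))\ge c\,\dist(x,W)\quad\forall x\in X\setminus\B_R.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x_0\in X$. We claim that there are $c>0$ and $R>0$ with
\begin{equation}\label{G}
f_i(x)-f_i(x_0)\ge2c\|x\|\quad\forall i\in I,\ \forall x\in X\setminus\B_R.
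\end{equation}
If not, then for each $k\in\N$ there are $i_k\in I$ and $x_k\in X$ with $t_k:=\|x_k\|\ge k$ and $f_{i_k}(x_k)-f_{i_k}(x_0)<t_k/k$. Along a subsequence, $i_k$ is a constant $i$ and $x_k/t_k$ tends to a unit vector $d$. Then $d\in X^\infty$ and $f_i^\infty(d)\le\liminf_k f_i(x_k)/t_k\le0$, which contradicts \eqref{CQ}.

\smallskip
(a)--(c): Averaging \eqref{G} with the weights $\lambda_i$ gives $\varphi_\lambda(x)\ge\varphi_\lambda(x_0)+2c\|x\|$ on $X\setminus\B_R$, and hence (c). The Weierstrass theorem and Proposition \ref{prop} now give (b). For (a), take $\lambda=e_i$ and $a_i:=\min_Xf_i$.

\smallskip
(d), (e): Let $z\in W$. By \eqref{W}, there is an index $i$ with $f_i(z)\le f_i(x_0)$, and so \eqref{G} forces $\|z\|<R$. Thus the closed set $W$ lies in $\B_R$, which proves (d). For $x\in X\setminus\B_R$ we have $\|z\|\le\|x\|$, and the same index gives
\begin{equation}\label{chain}
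\|f(x)-f(z)\|\ \ge\ f_i(x)-f_i(z)\ \ge\ f_i(x)-f_i(x_0)\ \ge\ 2c\|x\|\ \ge\ c\|x-z\|.
\end{equation}
Taking the infimum over $z\in W$ at both ends proves (e).
\end{proof}

\begin{remark}
The derivation of \eqref{G} is the standard normalization argument of asymptotic analysis. It appears in the proofs of \cite[Theorem 3.1(b)]{LTN} and \cite[Theorem 3.1(d)]{NKT}, and for $X=\R^n$ its conclusion is classical; see \cite[Section 3.1]{AT} and \cite[Chapter 3]{RW}. Linear growth of the $f_i$ also occurs inside the proof of part (e) in \cite{NKT}. The simplification lies in proving it first, so that it serves all five parts, and in replacing the estimates for $\psi$ by \eqref{chain}.
\end{remark}

\begin{remark}\label{rem}
Condition \eqref{CQ} was used only to obtain \eqref{G}. Put
$$\gamma:=\liminf_{x\in X,\ \|x\|\to\infty}\ \min_{i\in I}\frac{f_i(x)}{\|x\|}.$$
Inequality \eqref{G} implies $\gamma\ge2c$, and it holds for large $R$ whenever $0<2c<\gamma$. Hence (a)--(e) remain true under the assumption $\gamma>0$. This assumption is strictly weaker than \eqref{CQ}. For $m=1$, $X=\R\times\{0\}$ and $f(x)=|x_1|(1-x_2)$ we have $\gamma=1$, while $f(k,1)=0$ for all $k$ shows that $(1,0)\in X^\infty\cap\K(f)$.

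Moreover, every $c'\in(0,\gamma)$ is an admissible constant in (e). To see this, choose $c$ with $c'<2c<\gamma$ and replace the last step of \eqref{chain} by $2c\|x\|\ge c'(\|x\|+R)\ge c'\|x-z\|$, which is valid once $\|x\|\ge c'R/(2c-c')$.
\end{remark}

The next example shows that $f(W)$ can be unbounded under \eqref{CQ}, that the threshold $\gamma$ cannot be raised in general, and that coercivity of the objectives does not suffice for (e).

\begin{example}\label{ex}
Let $X=\R$, $0<p\le1$, and
$$f_1(x):=(\max\{|x|-1,0\})^p,\qquad
f_2(x):=\begin{cases}|x|+1/|x|&\text{if }x\ne0,\\0&\text{if }x=0.\end{cases}$$
Both functions are lsc and coercive. The points of $[-1,1]$ minimize $f_1$, and every other point is strictly worse than $0$ in both objectives. Hence $W=[-1,1]$, and $f(W)$ is an unbounded subset of $\{0\}\times\R$. For $|x|>1$ the set $f(W)$ contains $f(1/x)=(0,f_2(x))$, so
$$\dist(f(x),f(W))=f_1(x)=\dist(x,W)^p.$$
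If $p=1$, then $f_i(x)\ge|x|-1$ for $i=1,2$, so \eqref{CQ} holds. Here $\gamma=1$, and (e) fails for every $c>1$. If $p<1$, then (a)--(d) hold, but (e) fails for every $c>0$.
\end{example}

\section{The stability of solutions under linear perturbation}\label{s4}

For $u=(u_1,\ldots,u_m)\in\R^{m\times n}$, put $\|u\|:=\max_{i\in I}\|u_i\|$ and $f^u_i(x):=f_i(x)-\langle u_i,x\rangle$. Let $\Sol^w(u)$ be the set of weak Pareto solutions of
\begin{equation}\label{VPu}
\mathrm{Min}_{\R^m_+}\,\{f^u(x):=(f_1^u(x),\ldots,f_m^u(x))\;:\;x\in X\}.\tag{VP$_u$}
\end{equation}
The following statement contains \cite[Theorem 4.1]{NKT}.

\begin{theorem}\label{stab}
Suppose that \eqref{CQ} holds, or merely that $\gamma>0$. Then there is $\varepsilon>0$ with the following properties.
\begin{enumerate}[\rm(a)]
\item For $\|u\|<\varepsilon$, problem \eqref{VPu} satisfies all conclusions of Theorem \ref{main}, with constants in {\rm(e)} that do not depend on $u$.
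\item The mapping $\Sol^w(\cdot)$ is closed and usc at every $u$ with $\|u\|<\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $x_0$, $c$ and $R$ as in \eqref{G}, and let $\varepsilon:=c/2$.

(a): Inequality \eqref{G} forces $\|x_0\|<R$. Hence, for $\|u\|<\varepsilon$, $i\in I$ and $x\in X\setminus\B_R$,
$$f_i^u(x)-f_i^u(x_0)\ge2c\|x\|-\tfrac c2\|x-x_0\|\ge c\|x\|.$$
This is \eqref{G} for $f^u$ with the constants $c/2$ and $R$. So the proof of Theorem \ref{main} applies, and it also gives $\Sol^w(u)\subset\B_R$.

(b): By \eqref{W}, the graph of $\Sol^w(\cdot)$ is
$$\bigcap_{y\in X}\,\bigcup_{i\in I}\,\{(u,z)\in\R^{m\times n}\times X\;:\;f_i(z)-\langle u_i,z-y\rangle\le f_i(y)\}.$$
This set is closed, so the mapping is closed at every point. If it were not usc at some $u$ with $\|u\|<\varepsilon$, there would be an open set $V\supset\Sol^w(u)$, parameters $u^k\to u$, and points $z_k\in\Sol^w(u^k)\setminus V$. These points eventually lie in $\B_R$, so they have a cluster point. It belongs to $\Sol^w(u)\setminus V$, which is empty.
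\end{proof}

\begin{remark}
The assumption $\gamma>0$ is also necessary for Theorem \ref{stab}(a). Suppose that, for some $\delta>0$, the mapping $f^u$ is bounded below on $X$ for the $2n$ parameters $u_1=\cdots=u_m=\pm\delta e_j$. Then there is $\beta\in\R$ with $f_i(x)\ge\delta\max_j|x_j|-\beta$ for all $i\in I$ and $x\in X$, and therefore $\gamma\ge\delta/\sqrt n$.
\end{remark}

\section{The robustly quasiconvex case}\label{s5}

Let $\alpha>0$. A function $\varphi\colon\R^n\to\R$ is \emph{$\alpha$-robustly quasiconvex} \cite{PA} if $\varphi+\langle v,\cdot\rangle$ has convex sublevel sets whenever $\|v\|<\alpha$. For such objectives, \cite{LTN,NKT} replace $\K(\varphi)$ by the set on which the $q$-asymptotic function of $\varphi$ is nonpositive, namely
$$\K_q(\varphi):=\{d\in\R^n\;:\;\varphi(y+td)\le\varphi(y)\ \ \forall y\in\R^n,\ \forall t>0\}.$$
The two sets in fact coincide. To see this, we apply the segment argument from the proofs of \cite[Proposition 5.4]{LTN} and \cite[Proposition 5.1]{NKT} to a small tilt of $\varphi$.

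\begin{lemma}\label{lem}
If $\varphi\colon\R^n\to\R$ is lsc and $\alpha$-robustly quasiconvex with $\alpha>0$, then $\K_q(\varphi)=\K(\varphi)$.
\end{lemma}

\begin{proof}
If $d\in\K_q(\varphi)$, then $\varphi(td)\le\varphi(0)$ for all $t>0$, so $d\in\K(\varphi)$. In particular, both sets contain $0$.

Conversely, let $0\ne d\in\K(\varphi)$. Take $0<\delta<\alpha/\|d\|$ and put $g:=\varphi-\delta\langle d,\cdot\rangle$. Since $g^\infty(d)=\varphi^\infty(d)-\delta\|d\|^2<0$, there are $t_k\to+\infty$ and $d_k\to d$ with $g(t_kd_k)\to-\infty$. Fix $y\in\R^n$ and $t>0$. The closed convex set $\{x:g(x)\le g(y)\}$ contains $y$ and, for large $k$, the point $t_kd_k$. It therefore contains $(1-t/t_k)y+td_k$ for large $k$, and also the limit $y+td$. This means that $\varphi(y+td)\le\varphi(y)+\delta t\|d\|^2$. Letting $\delta\downarrow0$ gives $d\in\K_q(\varphi)$.
\end{proof}

\begin{proposition}
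Let every $f_i$ be $\alpha$-robustly quasiconvex with $\alpha>0$, and suppose that $X^\infty\cap\big(\bigcup_{i\in I}\K_q(f_i)\big)=\{0\}$. Then all conclusions of Theorems \ref{main} and \ref{stab} hold.
\end{proposition}

\begin{proof}
By Lemma \ref{lem}, condition \eqref{CQ} is satisfied.
\end{proof}

This recovers \cite[Proposition 5.1]{NKT} for \eqref{VP} without assuming that $X$ is convex, and adds coercivity and weak sharp minima at infinity to its conclusions.

\section{Conclusions}\label{s6}

We have proved the theorem of Nghi, Kien and Tuyen under its original hypotheses from the single inequality \eqref{G}. Averaging this inequality gives coercivity and existence. Applying it in one coordinate, chosen separately for each weak Pareto solution, gives boundedness of the solution set and weak sharp minima at infinity. The same inequality accounts for stability under linear perturbations, including the robustly quasiconvex case.

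\end{document}
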